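\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{bm,amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\def\R{\mathbb{R}}
\def\vb{\bm{b}}\def\ve{\bm{e}}\def\vg{\bm{g}}\def\vh{\bm{h}}\def\vq{\bm{q}}
\def\vr{\bm{r}}\def\vu{\bm{u}}\def\vv{\bm{v}}\def\vw{\bm{w}}\def\vx{\bm{x}}
\def\vz{\bm{z}}\def\vphi{\bm{\phi}}\def\veps{\bm{\varepsilon}}\def\vzeta{\bm{\zeta}}
\def\mA{\bm{A}}\def\mD{\bm{D}}\def\mH{\bm{H}}\def\mI{\bm{I}}\def\mM{\bm{M}}
\def\mN{\bm{N}}\def\mR{\bm{R}}\def\mPhi{\bm{\Phi}}\def\vY{\bm{Y}}\def\vZ{\bm{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Blind Removal of an Unknown Non-Linearity From Corrupted Deterministic Measurements of a Random Sparse Signal}
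\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ measurements of a sparse signal in $\R^n$ that pass through an unknown non-linearity and are then hit by gross errors. The sensing matrix is fixed. It only has to be an incoherent, nearly tight frame with small entries and balanced rows, such as a cosine or Hadamard matrix. We assume that the signal has random support and signs and no dominant coefficient, that the non-linearity is monotone, fixes zero, and is regular and invertible over a known output range, and that errors occur independently at an inverse polylogarithmic rate. We prove that one linear program recovers the signal and the inverse non-linearity on that range, up to a common scale, at every sparsity between $\mathrm{polylog}(n)$ and $m/\mathrm{polylog}(n)$. Without additional noise, recovery is exact if the inverse is a polynomial of polylogarithmic degree, and the error is smaller than every power of $1/n$ if the inverse is a fixed analytic function.
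\end{abstract}

\section{Introduction}

Many acquisition devices return the linear measurements $\mPhi\vx^\star$ of a signal only after a memoryless map $f$ has acted on each of them. For a Gaussian matrix $\mPhi\in\R^{m\times n}$, Plan and Vershynin \cite{PV} showed that the Lasso can ignore $f$, whose effect is then that of a gain and an additive noise; see also \cite{TAH}. Sun, Cui and Liu \cite{SCL} added a structured corruption $\vv^\star$ to this model. Allowing also a small noise $\vw$, the observations are
\begin{equation}\label{model}
y_i=f(\ip{\mPhi_i}{\vx^\star})+\sqrt m\,v_i^\star+w_i,\qquad i=1,\dots,m,
\end{equation}
where $\mPhi_i^T$ is the $i$th row of $\mPhi$. For $\vw=\bm0$, an $s$-sparse signal and a $k$-sparse corruption, their extended Lasso has an error bound of order $\sqrt{(s\log(en/s)+k\log(em/k))/m}$.

Two gaps separate this theory from the amplifiers, converters and radar receivers that motivate \cite{SCL}.
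\begin{itemize}
\item The matrix is not random. The input of a receiver is a sum of tones and $f$ acts on its time samples, so $\mPhi$ consists of rows of a trigonometric basis. The rotational invariance behind \cite{PV,SCL} is absent.
\item The distortion is not noise. It consists of harmonics and intermodulation products, which are functions of the signal. One would like to cancel them, without a calibration signal.
\end{itemize}

This paper addresses both gaps for sparse signals. We scale the output so that $f$ is invertible over the output range $[-1,1]$, and we search for the inverse together with the signal. Let $\mathcal P_d$ be the set of polynomials $\psi$ of degree at most $d$ with $\psi(0)=0$ and $\psi(1)-\psi(-1)=2$, and let $\omega(y)=\max\{1-|y|,0\}$. The estimator is the linear program
\begin{equation}\label{LP}
\min_{\vx\in\R^n,\ \psi\in\mathcal P_d}\ \|\vx\|_1+\tau\sum_{i=1}^m\omega(y_i)\,\big|\psi(y_i)-\ip{\mPhi_i}{\vx}\big| .
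\end{equation}

We analyze \eqref{LP} under four assumptions. They involve one parameter $L$, which may be thought of as a power of $\log n$.
\begin{itemize}
\item[(A1)] \emph{Matrix.} $\mPhi$ is deterministic, $m\le n$, $|\Phi_{ij}|\le L$, $\|\mPhi\|^2\le Ln$, and $n/2\le\|\mPhi_i\|_2^2\le2n$. Its coherence $\nu$ is the largest absolute entry of $\mPhi^T\mPhi/m-\mI$.
\item[(A2)] \emph{Signal.} $x_j^\star=\delta_j\varepsilon_j\xi_j/\sqrt s$, with all factors independent. Here $\delta_j$ is Bernoulli$(s/n)$, $\varepsilon_j$ is a uniform sign, $0<\xi_j\le L$ and $\E\xi_j^2=1$.
\item[(A3)] \emph{Corruption.} The $v_i^\star$ are independent of each other and of $\vx^\star$, and $\mathbb P\{v_i^\star\ne0\}\le p$. Their laws are otherwise arbitrary.
\item[(A4)] \emph{Non-linearity.} $f$ is non-decreasing and Lipschitz, $f(0)=0$, and $\sup|f'|$ plus the total variation of $f'$ is at most $L$. There is an unknown interval $I=[\alpha,\beta]\subset[-\sqrt{\log L},\sqrt{\log L}]$ with $f(\alpha)=-1$ and $f(\beta)=1$, on which $f$ is $C^2$ with $f'\ge1/L$ and $|f''|\le L$.
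\end{itemize}
Outside $I$ the map $f$ may saturate completely.

Suppose that $\nu$, $p$, $1/s$ and $s/m$ are at most a fixed negative power of $L$, with $L\ge\max\{d,\log n\}$. We show that the error of a suitably tuned \eqref{LP} is then controlled by the noise, if it is small, and by the error of approximating $f^{-1}$ by polynomials of degree $d$. Neither the amount of distortion nor the gross errors create an error floor.

The proof rests on one observation. The norm $\|\vx^\star\|_1$ can be read off, by a linear functional, from the samples whose input lies near any single level $t$. If the measurements are passed through a smooth map $F$, the same functional returns approximately $F'(t)\|\vx^\star\|_1$. Every change of $\psi$ allowed in \eqref{LP} has positive slope at some level, so it increases the objective. The difficulty is that the samples near a level are selected by the signal, which is the only source of randomness in $\mPhi\vx^\star$.

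Later work on unknown links, such as \cite{ABC,Tak}, continues to use random matrices and obtains statistical error rates, and \cite{DSBR} estimates a monotone link jointly with a sparse index at a polynomial rate. The guarantees for clipped measurements in \cite{FN,AFRT} concern random matrices and a known $f$. For fixed matrices, \cite{SKPB,PBS} treat linear measurements with sparse interference, so most samples must be undistorted. The obstacle posed by signal-dependent sample selection is pointed out in \cite{WW}. The idea of choosing a compensator so that its output is bandlimited or sparse is not ours \cite{Dog,Dua}, and inverting the distortion to obtain a convex program is familiar from blind calibration \cite{GCD}. We also borrow the random signal model from \cite{Tro08a,CP} and the method of dual certificates from \cite{CRT}, and our use of blocks to create independence recalls the golfing scheme \cite{Gro}. We know of no earlier guarantee for removing an unknown non-linearity from sparse signals measured by a general incoherent matrix.

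\section{Preliminaries}

We write $\vphi_j$ for the columns of $\mPhi$, $\mPhi_S$ for the columns indexed by $S$, and $\mH_{S,B}$ for a submatrix. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_{\max}$ is the largest absolute entry. For polynomials and for $\psi^\star$ below, $\|\cdot\|_\infty$ is the supremum over $[-1,1]$. The variable $G$ is standard normal, and $C$ denotes absolute constants that may differ between occurrences.

\subsection{Functions of One Variable}

For a Lipschitz function $F$ on $\R$, let $\|F\|_*$ be $\sup|F'|$ plus the total variation of $F'$. By the Jordan decomposition of $F'$, such an $F$ is a difference of two convex functions with Lipschitz constants at most $\|F\|_*$.

A polynomial $P$ of degree $d$ satisfies Markov's inequality $\|P'\|_\infty\le d^2\|P\|_\infty$, and its Chebyshev coefficients are at most $2\|P\|_\infty$ in absolute value \cite{DL}.

\subsection{High-Dimensional Probability}

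The sub-Gaussian norm of a random vector is the supremum of the $\psi_2$ norms of its marginals along unit vectors. It is at most $Cb$ if the entries are independent, centered and bounded by $b$ \cite{Ver}.

\begin{fact}[Bernstein's inequality, \cite{BLM}]\label{f:bern}
A sum of independent centered variables bounded by $b$, with total variance at most $\sigma^2$, is at most $\sigma\sqrt{2t}+bt$ in absolute value with probability at least $1-2e^{-t}$.
\end{fact}

\begin{fact}[Talagrand's convex concentration, {\cite[Sec.~5.2]{Ver}}]\label{f:tal}
If $\veps$ has independent uniform signs and $H$ is convex and $\ell$-Lipschitz, then $\|H(\veps)-\E H(\veps)\|_{\psi_2}\le C\ell$.
\end{fact}

\begin{fact}[Normal approximation, {\cite[Ch.~3]{CGS}}]\label{f:clt}
If $F$ is $1$-Lipschitz, then $|\E F(\ip{\vb}{\veps})-\E F(\|\vb\|_2G)|\le C\|\vb\|_\infty$.
\end{fact}

\subsection{A Useful Tool}

\begin{fact}[Random submatrices]\label{f:sub}
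Let $S$ contain each element of $[n]$ independently with probability $\varrho$, and let $t\ge\max\{2,2\log n\}$. For a matrix $\mM$, let $c(\mM)$ be the largest Euclidean norm of a column. Each of the following holds with probability at least $1-ne^{-t}$.
\begin{itemize}
\item[(a)] If $\mM$ has $n$ columns and at most $n$ rows, then $\|\mM_S\|^2\le C(\varrho\|\mM\|^2+t\,c(\mM)^2)$.
\item[(b)] If $\mH$ is a symmetric $n\times n$ matrix, then $\|\mH_{S,S}\|\le C(t\|\mH\|_{\max}+\sqrt{\varrho t}\,c(\mH)+\varrho\|\mH\|)$.
\end{itemize}
\end{fact}
Part (a) is the matrix Chernoff bound \cite{Tro12}. Part (b) is Tropp's moment bound for random principal submatrices \cite{Tro08b}, followed by Markov's tail inequality.

\section{Main Results}

The scale of $\vx^\star$ can be absorbed into $f$, so it cannot be identified. The normalization in $\mathcal P_d$ selects the targets $\mu\vx^\star$ and $\psi^\star$, where
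\[
\mu=\frac{2}{\beta-\alpha},\qquad \psi^\star=\mu\,(f|_I)^{-1}\ \text{ on }[-1,1].
\]
Given a solution $(\hat\vx,\hat\psi)$ of \eqref{LP}, we estimate the corruption by
\[
\hat v_i=\frac{y_i-\hat y_i}{\sqrt m},\qquad \hat y_i\in\operatorname*{arg\,min}_{|y|\le1}\big|\hat\psi(y)-\ip{\mPhi_i}{\hat\vx}\big| .
\]
We call sample $i$ \emph{in range} if $|f(\ip{\mPhi_i}{\vx^\star})|\le1$. If $f$ saturates at $\pm1$, every sample is in range.

There are absolute constants $C_0,C_1,C_2$ for which the results below hold under the conditions
\begin{equation}\label{cond}
L\ge\max\{C_0,\log n,d\},\quad \nu,p\le L^{-C_0},\quad L^{C_0}\le s\le\frac{m}{L^{C_0}},\quad L^{C_1}\le\frac{\tau m}{\sqrt s}\le L^{2C_1}.
\end{equation}

\begin{theorem}\label{t:exact}
Assume (A1)--(A4) and \eqref{cond}. Suppose that $\vw=\bm0$ and that $(f|_I)^{-1}$ is a polynomial of degree at most $d$. Then, with probability at least $1-e^{-L}$, the unique solution of \eqref{LP} is $(\mu\vx^\star,\psi^\star)$, and $\hat v_i=v_i^\star$ for every sample in range.
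\end{theorem}

The second theorem places no parametric assumption on $f$. For $d\ge1$, put $\eta_d=\min_{\psi\in\mathcal P_d}\|\psi-\psi^\star\|_\infty$.

\begin{theorem}\label{t:stable}
Assume (A1)--(A4) and \eqref{cond}. With probability at least $1-e^{-L}$, the following holds for every $\vw$ with $\|\vw\|_\infty\le L^{-C_0}/s$. With $\eta=\eta_d+\|\vw\|_\infty$, every solution of \eqref{LP} satisfies
\[
\|\hat\psi-\psi^\star\|_\infty\le L^{C_2}\eta,\qquad \|\hat\vx-\mu\vx^\star\|_2\le L^{C_2}\sqrt s\,\eta,
\]
and $\sqrt m\,|\hat v_i-v_i^\star|\le L^{C_2}s\,\eta$ for every sample in range.
\end{theorem}

\begin{corollary}\label{c:smooth}
In Theorem \ref{t:stable}, let $f$ be fixed, $\vw=\bm0$ and $d=\lfloor L\rfloor$.
\begin{itemize}
\item[(a)] If $f|_I$ extends analytically to a neighborhood of $I$ and $L\ge\log^2n$, then the three errors are at most $e^{-c_fL}$ for $n\ge n_f$. Here $c_f>0$ and $n_f$ depend only on $f$.
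\item[(b)] If $f|_I$ is $C^\infty$ and $L\ge n^\kappa$ for a fixed $\kappa>0$, then the three errors are $O(n^{-A})$ for every fixed $A$.
\end{itemize}
\end{corollary}

\begin{remark}[Examples]
The $n\times n$ discrete cosine, Hartley and Hadamard matrices, scaled so that $\mPhi^T\mPhi=n\mI$, satisfy (A1) with $\nu=0$. Any set of their rows with coherence at most $L^{-C_0}$ is also covered. Take $L=\log^2n$ and a soft limiter such as $f(u)=2\tanh u$. Part (a) then gives error $n^{-c\log n}$ from $m=s\,\mathrm{polylog}(n)$ such rows, without knowledge of $f$. Up to the polylogarithmic factor, this is the number of unknown coefficients.
\end{remark}

\begin{remark}[Relation to \cite{PV,SCL}]
Gaussian matrices satisfy (A1) and the coherence condition with high probability when $L^{2C_0+2}\le m\le n$. So even for them, our results replace the $m^{-1/2}$ error bound by zero or by a superpolynomially small quantity. They do not contain the results of \cite{PV,SCL}, which allow fixed signals, general structures, and random or discontinuous links.
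\end{remark}

\begin{remark}[Randomness of the support]
No method recovers all sparse signals under (A1). Let $\mPhi$ be the Walsh--Hadamard matrix, and let $\vx$ be supported on a subgroup $S$. The range of $\mPhi_S$ consists of the vectors that are constant on the cosets of $S^\perp$. So with $\vg=\mPhi\vx$, the entrywise image $\vg+\vg^3$ equals $\mPhi\vx'$ for some $\vx'$ supported on $S$. The signal $\vx$ with the identity link, and the signal $\vx'$ with the link inverse to $u+u^3$, give the same data. They are not proportional once $|g_i|$ takes two different non-zero values.
\end{remark}

\section{Proofs of Main Results}

Put $\theta=L^{-C_0/2}$, so that $\nu$, $p$, $s^{-1/2}$ and $\sqrt{s/m}$ are all at most $\theta$. We write $X\lesssim Y$ for $X\le L^CY$, where $C$ is absolute and does not depend on $C_0$ or $C_1$. The constant $C_0$ is chosen last, so $L^C\theta$ may be assumed smaller than any fixed negative power of $L$.

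We say that a statement holds \emph{w.h.p.} if it fails with probability at most $n^Ce^{-L^2}$. This is at most $e^{-L}$ when $C_0$ is large. Facts \ref{f:bern} and \ref{f:sub} and sub-Gaussian tail bounds are always used at level $t=L^2$, and union bounds are over at most $n^C$ events. When a fact is applied conditionally, its bound is a function of the conditioning variables, and we then estimate that function on the events already established.

Let $S$ be the support of $\vx^\star$, $\vg=\mPhi\vx^\star$, and $y_i^0=f(g_i)+\sqrt m\,v_i^\star$. With $\gamma=L^{-15}$, define
\[
\Omega=\{i:\ v_i^\star=0,\ \alpha+\gamma\le g_i\le\beta-\gamma\}.
\]
By (A4), $\omega(y_i^0)\ge L^{-16}$ on $\Omega$. Also $|\alpha|,\beta\ge1/L$ and $1/L\le\mu\le L$. The proofs use three lemmas, which are proved in Appendices \ref{a:R}--\ref{a:z}.

\begin{lemma}\label{l:R}
W.h.p.\ there is an $m\times|S|$ matrix $\mR$, whose rows $\mR_i^T$ vanish for $i\notin\Omega$, such that
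\[
\mPhi_S^T\mR=\mI,\qquad \max_i\|\mR_i\|_2\lesssim\frac{\sqrt s}{m},\qquad \max_{j\notin S}\|\mR^T\vphi_j\|_2\lesssim\theta .
\]
\end{lemma}

\begin{lemma}\label{l:u}
W.h.p.\ the following holds. For every polynomial $P$ of degree at most $d$ with $P(0)=0$ and $P(1)=P(-1)$, there is a vector $\vu$ supported on $\Omega$ such that
\begin{equation}\label{cert}
\mPhi_S^T\vu=\sgn(\vx_S^\star),\qquad \|\mPhi_{S^c}^T\vu\|_\infty\lesssim\theta,\qquad \|\vu\|_\infty\lesssim\frac{\sqrt s}{m},
\end{equation}
and $\sum_iu_iP(y_i^0)\ge L^{-3}\sqrt s\,\|P\|_\infty$.
\end{lemma}

\begin{lemma}\label{l:z}
Let $\zeta_i=\sgn(v_i^\star)\,\omega(y_i^0)$. W.h.p.\ $\|\vzeta\|_1\le3\theta m$, and there is a vector $\vz$ supported on $\Omega$ such that
\[
\mPhi_S^T(\vzeta-\vz)=\bm0,\qquad \|\mPhi^T(\vzeta-\vz)\|_\infty\lesssim\frac{\theta m}{\sqrt s},\qquad \|\vz\|_\infty\lesssim\theta .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{t:stable}}

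We work on the events of the three lemmas and on the event $|S|\le2s$. None of these involves $\vw$.

\textbf{Step 1: Problem reduction.} Let $\psi_d\in\mathcal P_d$ attain $\eta_d$. Comparison with $\psi(y)=y$ gives $\eta_d\le2$, so $\|\psi_d\|_\infty\le4$. Write $\hat\vx=\mu\vx^\star+\vh$ and $\hat\psi=\psi_d+P$. Then $P(0)=0$ and $P(1)=P(-1)$. Define
\[
e_i=P(y_i^0)-\ip{\mPhi_i}{\vh},\qquad Q=\sqrt s\,\|P\|_\infty+\|\vh_{S^c}\|_1+\frac{\sqrt s}{m}\|\ve_\Omega\|_1 .
\]
By Lemma \ref{l:R},
\[
\vh_S=\mR^T\mPhi_S\vh_S=\sum_{i\in\Omega}(P(y_i^0)-e_i)\mR_i-\sum_{j\notin S}h_j\mR^T\vphi_j .
\]
Hence
\begin{equation}\label{hQ}
\|\vh\|_2\lesssim Q,\qquad \|\vh\|_1\lesssim\sqrt s\,Q,
\end{equation}
and it suffices to bound $Q$.

\textbf{Step 2: The optimality condition.} Let $T=\tau m/\sqrt s$ and
\[
\Lambda_i(y)=\omega(y)\Big(\big|\hat\psi(y)-\ip{\mPhi_i}{\hat\vx}\big|-\big|\psi_d(y)-\mu g_i\big|\Big).
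\]
Comparing $(\hat\vx,\hat\psi)$ with the feasible point $(\mu\vx^\star,\psi_d)$ gives
\begin{equation}\label{opt}
0\ge\ip{\sgn(\vx^\star)}{\vh}+\|\vh_{S^c}\|_1+\tau\sum_i\Lambda_i(y_i).
\end{equation}
On $[-1,1]$, the bracket in $\Lambda_i$ is bounded by $\|P\|_\infty+L\|\vh\|_1$. By Markov's inequality it has Lipschitz constant at most $L^2(\|P\|_\infty+8)$ there. So $\Lambda_i$ has Lipschitz constant $\lesssim1+\sqrt s\,Q$ on $\R$. As $s\|\vw\|_\infty\le\theta$,
\begin{equation}\label{noise}
\tau\sum_i|\Lambda_i(y_i)-\Lambda_i(y_i^0)|\lesssim T\sqrt s\,\eta+T\theta Q .
\end{equation}

For $|y_i^0|<1$, let $r_i=\psi^\star(y_i^0)-\mu g_i$. Monotonicity of $f$ gives $\sgn(r_i)=\sgn(v_i^\star)$, including when $v_i^\star=0$. Moreover, $\Lambda_i(y_i^0)\ge\omega(y_i^0)(|r_i+e_i|-|r_i|)-2\eta_d$. The difference $|r_i+e_i|-|r_i|$ equals $|e_i|$ if $v_i^\star=0$, and it is at least $\sgn(v_i^\star)e_i$ otherwise. Therefore
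\begin{equation}\label{data}
\sum_i\Lambda_i(y_i^0)\ge L^{-16}\|\ve_\Omega\|_1+\ip{\vzeta}{\ve}-2m\eta_d .
\end{equation}

\textbf{Step 3: Upper bound on $Q$.} Take $\vu$ from Lemma \ref{l:u}. Then
\begin{align}
\ip{\sgn(\vx^\star)}{\vh}&=\sum_iu_iP(y_i^0)-\ip{\vu}{\ve}-\ip{\mPhi_{S^c}^T\vu}{\vh_{S^c}}\notag\\
&\ge L^{-3}\sqrt s\,\|P\|_\infty-L^{C'}\frac{\sqrt s}{m}\|\ve_\Omega\|_1-\tfrac12\|\vh_{S^c}\|_1\label{sig}
\end{align}
for an absolute constant $C'$. Take $\vz$ from Lemma \ref{l:z} and write
\[
\ip{\vzeta}{\ve}=\ip{\vz}{\ve}+\sum_i(\zeta_i-z_i)P(y_i^0)-\ip{\mPhi^T(\vzeta-\vz)}{\vh}.
\]
Both $\vzeta$ and $\vz$ vanish where $|y_i^0|\ge1$, so $\tau|\ip{\vzeta}{\ve}|\lesssim T\theta Q$.

Choose $C_1\ge C'+17$, so that $TL^{-16}-L^{C'}\ge1$. Substituting \eqref{noise}--\eqref{sig} into \eqref{opt} yields
\[
0\ge(L^{-3}-L^CT\theta)\,Q-L^CT\sqrt s\,\eta .
\]
Since $T\le L^{2C_1}$, a large $C_0$ makes $L^CT\theta\le L^{-3}/2$. Thus $Q\lesssim T\sqrt s\,\eta$. With \eqref{hQ} and $\|\hat\psi-\psi^\star\|_\infty\le\|P\|_\infty+\eta_d$, this proves the first two bounds.

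\textbf{Step 4: The corruption.} Let $\Delta=\|\hat\psi-\psi^\star\|_\infty+\|\mPhi\vh\|_\infty$, so that $\Delta\lesssim Ts\eta$. If sample $i$ is in range, then $\psi^\star(f(g_i))$ is the point of the interval $\mu I$ nearest to $\mu g_i$. Hence, for $|y|\le1$,
\[
|\psi^\star(y)-\mu g_i|=|\psi^\star(f(g_i))-\mu g_i|+|\psi^\star(y)-\psi^\star(f(g_i))| .
\]
The function minimized by $\hat y_i$ differs from the left side by at most $\Delta$. So $|\psi^\star(\hat y_i)-\psi^\star(f(g_i))|\le2\Delta$, and $|\hat y_i-f(g_i)|\le2L\Delta/\mu$. This gives the last bound. \hfill$\square$

\subsection{Proofs of Theorem \ref{t:exact} and Corollary \ref{c:smooth}}

Theorem \ref{t:exact} is the case $\eta=0$. A solution exists because \eqref{LP} is a feasible linear program that is bounded below.

For the corollary, note that a polynomial within distance $E$ of $\psi^\star$ can be moved into $\mathcal P_d$ by adding an affine function of norm at most $2E$. So $\eta_d$ is at most three times the error of best polynomial approximation. By the theorems of Bernstein and Jackson \cite{DL}, this error decays exponentially in $d$ in case (a), and faster than every power of $d$ in case (b). Finally, $L^{C_2}s\le n^{C_2+1}$. \hfill$\square$

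\section{Conclusion}

For a random sparse signal, an unknown smooth monotone distortion can be identified and cancelled by linear programming, using a fixed incoherent matrix and in the presence of independent gross errors. The exponents in \eqref{cond} are large and we have not optimized them, so the results are asymptotic in nature. The present argument does not reach a constant corruption rate, noise of constant size, or signals dominated by a few tones. These cases remain open.

\appendices

\section{Auxiliary Estimates}

Let $K=\lceil L^{37}\rceil$, and split $[n]$ into fixed blocks $B_1,\dots,B_K$ of size at most $2n/K$. Let $\vx^k$ agree with $\vx^\star$ on $B_k$ and vanish elsewhere, and let $\veps^k=\sgn(\vx^k)$. Since $\E\xi_j\ge1/L$, Fact \ref{f:bern} gives w.h.p.
\begin{gather}
|S|\le2s,\qquad \frac{\sqrt s}{2L}\le\|\vx^\star\|_1\le2L\sqrt s,\qquad |\{i:v_i^\star\ne0\}|\le3\theta m,\label{basic}\\
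\|\mPhi\vx^k\|_\infty\le\frac{L^3}{\sqrt K}\le\frac\gamma2,\qquad \|\mPhi\veps^k\|_\infty\le L^3\sqrt{s/K}.\label{block}
\end{gather}

For $U\subset[n]$, define the measurements with $U$ left out, and their variances, by
\[
\vg^U=\sum_{j\notin U}x_j^\star\vphi_j,\qquad \sigma_i(U)^2=\frac1n\sum_{j\notin U}\Phi_{ij}^2 .
\]
All sets $U$ below are non-random and have size at most $n/(4L^2)$. Hence $1/4\le\sigma_i(U)^2\le2$.

\subsection{Restriction and Averaging}

\begin{lemma}\label{l:res}
Fix $B\subset[n]$. Let $\mD$ be a random diagonal matrix, independent of $\vx_B^\star$, with $\|\mD\|\lesssim1$. Let $\mH$ be $\mPhi^T\mD\mPhi/m$ or $\mPhi^T\mD\mPhi/m-\mI$, and suppose that $\|\mH\|_{\max}\lesssim\theta$ w.h.p. Then w.h.p., for all $j\in[n]$,
\[
\|\mH_{j,S\cap B}\|_2+|\mH_{j,B}\sgn(\vx_B^\star)|+\sqrt s\,|\mH_{j,B}\vx_B^\star|+\|\mH_{S\cap B,S\cap B}\|\lesssim\theta .
\]
\end{lemma}
\begin{proof}
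Condition on $\mD$. By (A1), $\|\mH\|\lesssim n/m$ and each row of $\mH$ has squared norm $\lesssim n/m$. Multiplied by $s/n$, both bounds become $\lesssim\theta^2$. Now apply Fact \ref{f:bern} to the square of the first term and to the next two terms, and Fact \ref{f:sub}(b) to the last.
\end{proof}

The case $\mD=\mI$, $B=[n]$ shows that w.h.p.
\begin{equation}\label{PhiS}
\|\mPhi_S\|^2\le2m .
\end{equation}

\begin{lemma}\label{l:avg}
Let $\E_\varepsilon$ denote expectation over the signs.
\begin{itemize}
\item[(a)] Condition on $(\delta_j,\xi_j)_j$, with \eqref{PhiS} valid. Let $\vx'$ be the restriction of $\vx^\star$ to a fixed set, and let $F_i$ be fixed functions with $\|F_i\|_*\le1$. Then the vector $(F_i(\ip{\mPhi_i}{\vx'}))_i$ minus its mean has sub-Gaussian norm $\lesssim\sqrt{m/s}$.
\item[(b)] W.h.p., for all $i$ and all $1$-Lipschitz $F$, $\ |\E_\varepsilon F(g_i^U)-\E F(\sigma_i(U)G)|\lesssim s^{-1/2}$.
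\item[(c)] If the $F_i$ are fixed with $\|F_i\|_*\lesssim1$, and $\vq$ is independent of $\vx^\star$ with $\|\vq\|_\infty\lesssim1$, then w.h.p.
\[
\Big|\frac1m\sum_iq_i\big(F_i(g_i^U)-\E F_i(\sigma_i(U)G)\big)\Big|\lesssim\theta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) For a unit vector $\vq$, write each $q_iF_i$ as a difference of two convex $|q_i|$-Lipschitz functions. Then $\sum_iq_iF_i(\ip{\mPhi_i}{\vx'})$ is a difference of two convex functions of the signs. Each has Lipschitz constant at most $\|\mPhi_S\|\,\|\vx^\star\|_\infty\le L\sqrt{2m/s}$, so Fact \ref{f:tal} applies.

(b) By Fact \ref{f:bern}, the conditional variance $\sum_{j\notin U}\Phi_{ij}^2(x_j^\star)^2$ differs from $\sigma_i(U)^2$ by $\lesssim s^{-1/2}$. The same then holds for their square roots. Apply Fact \ref{f:clt}, using $|\Phi_{ij}x_j^\star|\le L^2/\sqrt s$.

(c) This follows from (a) and (b).
\end{proof}

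\subsection{Weights Localized at a Level}

Fix an even $C^\infty$ function $\rho:\R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Let $\mathcal N=\gamma\mathbb Z\cap[\alpha+3\gamma,\beta-3\gamma]$. This set contains $0$, and every point of $I$ is within $4\gamma$ of it. For $t\in\mathcal N$, define
\[
W_i^{t,U}(u)=\frac{\rho((u-t)/\gamma)}{\E\rho((\sigma_i(U)G-t)/\gamma)} .
\]
The denominator is at least $\gamma L^{-2}/4$, because $I\subset[-\sqrt{\log L},\sqrt{\log L}]$. So $W_i^{t,U}$ and its first three derivatives are $\lesssim1$.

Next, fix a partition $[m]=J_1\cup J_2$ such that $\|\frac2m\sum_{i\in J_b}\mPhi_i\mPhi_i^T-\mI\|_{\max}\lesssim\theta$ for $b=1,2$. One exists, since a uniformly random partition has this property w.h.p.\ by Fact \ref{f:bern}. Let $\chi_i^b=2$ if $i\in J_b$ and $v_i^\star=0$, and let $\chi_i^b=0$ otherwise. Define
\[
\mD^{t,U,b}=\diag\big(\chi_i^b\,W_i^{t,U}(g_i^U)\big),\qquad \mH^{t,U,b}=\frac1m\mPhi^T\mD^{t,U,b}\mPhi-\mI .
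\]
These matrices depend only on $\vx^\star_{U^c}$ and $\vv^\star_{J_b}$. By \eqref{basic} and Lemma \ref{l:avg}(c), w.h.p.
\begin{equation}\label{Hmax}
\|\mH^{t,U,b}\|_{\max}\lesssim\theta,\qquad \tr\mD^{t,U,b}\le3m .
\end{equation}
If $U$ is a union of at most two blocks, then $\|\vg-\vg^U\|_\infty\le\gamma$ by \eqref{block}. In that case,
\begin{equation}\label{supp}
D^{t,U,b}_{ii}\ne0\quad\Longrightarrow\quad i\in\Omega\ \text{ and }\ g_i,\,g_i^U\in[t-2\gamma,t+2\gamma].
\end{equation}

The next lemma controls rows indexed by the whole of $S$, although the weights depend on $S$.

\begin{lemma}\label{l:col}
Let $U$ be a union of at most two blocks, and let $\mH=\mH^{0,U,b}$. W.h.p.\ $\|\mH_{S,j}\|_2\lesssim\sqrt\theta$ for all $j\in[n]$.
\end{lemma}
\begin{proof}
Write $W_i=W_i^{0,U}$ and $\chi_i=\chi_i^b$. Split $[n]$ into $\lceil1/\theta\rceil$ fixed sets of size at most $2\theta n$. It suffices to show that $\|\mH_{S\cap B,j}\|_2\lesssim\theta$ for each such set $B$, and then to sum the squares.

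Put $U'=U\cup B$ and $B'=B\setminus U$. By Fact \ref{f:bern}, the vector $\vg^U-\vg^{U'}=\mPhi_{B'}\vx^\star_{B'}$ has entries $\lesssim\sqrt\theta$. Expanding $W_i$ around $g_i^{U'}$ shows that column $j$ of $\mH$ equals
\[
\mH^0_{\cdot,j}+\mH^1_{\cdot,B'}\vx^\star_{B'}+\frac1m\mPhi^T\vr,
\]
where $\|\vr\|_\infty\lesssim\theta$ and
\[
\mH^0=\frac1m\mPhi^T\diag\big(\chi_iW_i(g_i^{U'})\big)\mPhi-\mI,\qquad
\mH^1=\frac1m\mPhi^T\diag\big(\chi_i\Phi_{ij}W_i'(g_i^{U'})\big)\mPhi .
\]
Since $|\sigma_i(U')-\sigma_i(U)|\lesssim\theta$, we have $|\E W_i(\sigma_i(U')G)-1|\lesssim\theta$. Since $W_i$ is even, $\E W_i'(\sigma_i(U')G)=0$. As in \eqref{Hmax}, Lemma \ref{l:avg}(c) now gives $\|\mH^0\|_{\max}+\|\mH^1\|_{\max}\lesssim\theta$.

Both matrices are symmetric and independent of $\vx_B^\star$, so Lemma \ref{l:res} applies. The first term has norm $\lesssim\theta$ on $S\cap B$. Each entry of the second term is $\lesssim\theta/\sqrt s$, so its norm on $S$ is $\lesssim\theta$. The third term has norm $\lesssim\theta$ on $S$ by \eqref{PhiS}.
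\end{proof}

\section{Proof of Lemma \ref{l:R}}\label{a:R}

We construct a family of matrices $\mR^{k,b}$, for $k\in[K]$ and $b\in\{1,2\}$, each of which has the stated properties. In addition, $\mR^{k,b}$ will depend only on $S$, $\vx^\star_{B_k^c}$ and $\vv^\star_{J_b}$, and it will satisfy $\|\mR^{k,b}\|\lesssim m^{-1/2}$.

\textbf{Step 1: An approximate inverse.} Fix $k$ and $b$. For $l\in[K]$, write $\mD^l=\mD^{0,B_k\cup B_l,b}$, $\mH^l=\mH^{0,B_k\cup B_l,b}$ and $S_l=S\cap B_l$. Let $\mA$ be the $m\times n$ matrix whose column $j\in B_l$ is $\mD^l\vphi_j/m$, and put $\mN=\mPhi^T\mA-\mI$. The columns of $\mN$ indexed by $B_l$ are those of $\mH^l$, which is independent of $\vx^\star_{B_l}$. By \eqref{Hmax} and Lemma \ref{l:res}, w.h.p.
\begin{equation}\label{Nrow}
\|\mH^l_{S_l,S_l}\|\lesssim\theta,\qquad \max_j\|\mN_{j,S}\|_2\lesssim\theta .
\end{equation}

Now condition on $\vv^\star$ and $\vx^\star_{B_l^c}$. This fixes the matrix $\mM=\mH^l_{S\setminus B_l,B_l}$. Its columns have norm $\lesssim\sqrt\theta$ by Lemma \ref{l:col}, and $\|\mM\|\le\|\mPhi_{S\setminus B_l}\|\,\|\mD^l\|\,\|\mPhi\|/m\lesssim\sqrt{n/m}$. Fact \ref{f:sub}(a) gives $\|\mH^l_{S\setminus B_l,S_l}\|\lesssim\sqrt\theta$. Summing over the $K\lesssim1$ blocks, we obtain $\|\mN_{S,S}\|\lesssim\sqrt\theta$. In particular, $\|\mN_{S,S}\|\le1/2$.

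\textbf{Step 2: The exact inverse.} Set $\mR^{k,b}=\mA_S(\mI+\mN_{S,S})^{-1}$, or zero if the inverse does not exist. On the events above, $\mPhi_S^T\mR^{k,b}=\mI$, and the rows outside $\Omega$ vanish by \eqref{supp}. The entries of $\mA$ are $\lesssim1/m$, which gives the bound on the rows. For $j\notin S$ we have $\vphi_j^T\mA_S=\mN_{j,S}$, so \eqref{Nrow} gives the bound on $(\mR^{k,b})^T\vphi_j$. Finally, $\|\mA_S\|\le\sum_l\|\mD^l\|\,\|\mPhi_S\|/m\lesssim m^{-1/2}$. \hfill$\square$

We record a consequence. Suppose that $\vb\in\R^S$ has sub-Gaussian norm at most $\lambda$, conditionally on variables that determine $S$ and $\mR=\mR^{k,b}$. Then w.h.p.
\begin{equation}\label{corr}
\|\mR\vb\|_\infty\lesssim\frac{\lambda\sqrt s}{m},\qquad \|\mPhi_{S^c}^T\mR\vb\|_\infty\lesssim\lambda\theta .
\end{equation}

\section{Proof of Lemma \ref{l:u}}\label{a:u}

\textbf{Step 1: One certificate for each level.} Fix $t\in\mathcal N$, and write $\mD_k=\mD^{t,B_k,1}$ and $\mH_k=\mH^{t,B_k,1}$. Define
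\[
\vu^t=\frac1m\sum_k\mD_k\mPhi\veps^k-\sum_k\mR^{k,1}\vb_k,\qquad \vb_k=(\mH_k\veps^k)_S .
\]
This vector is supported on $\Omega$ by \eqref{supp}. The image of the first sum under $\mPhi^T$ is $\sgn(\vx^\star)+\sum_k\mH_k\veps^k$, so $\mPhi_S^T\vu^t=\sgn(\vx_S^\star)$. By Lemma \ref{l:res},
\begin{equation}\label{Heps}
\|\mH_k\veps^k\|_\infty\lesssim\theta .
\end{equation}
Conditioning on everything except the signs in $B_k$ fixes $\mR^{k,1}$ and $\mH_k$. The vector $\vb_k$ then has sub-Gaussian norm at most $C\|(\mH_k)_{S,S}\|$, which is $\lesssim1$ by \eqref{PhiS}. Now \eqref{block}, \eqref{corr} and \eqref{Heps} show that $\vu^t$ satisfies \eqref{cert}.

\textbf{Step 2: The certificate measures the slope at $t$.} Let $P$ have degree at most $d$ and $\|P\|_\infty=1$, and put $F=P\circ f$ on $I$. Markov's inequality and (A4) give $|F'|\le L^3$ and $|F''|\le2L^6$. We claim that w.h.p., for all such $P$ simultaneously,
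\begin{equation}\label{slope}
\Big|\sum_{i\in\Omega}u_i^tF(g_i)-F'(t)\|\vx^\star\|_1\Big|\le13L^{-3}\sqrt s .
\end{equation}

The second sum in $\vu^t$ contributes $\lesssim\theta\sqrt s$, since $\|\mR^{k,1}\vb_k\|_1\le\sqrt m\,\|\mR^{k,1}\|\,\|\vb_k\|_2\lesssim\theta\sqrt s$ by \eqref{Heps}. For the first sum, we use \eqref{supp} and the mean value theorem. Wherever $(\mD_k)_{ii}\ne0$,
\[
F(g_i)=F(g_i^{B_k})+F'(t)(\mPhi\vx^k)_i+r_{k,i},\qquad |r_{k,i}|\le4\gamma L^6\|\mPhi\vx^k\|_\infty .
\]
We treat the three terms in turn.

The first term contributes $\sum_k\ip{\vq_k}{\veps^k}$, where $\vq_k=\frac1m\sum_i(\mD_k)_{ii}F(g_i^{B_k})\mPhi_i$. For fixed $P$, the vector $\vq_k$ is independent of $\vx^k$, with $\|\vq_k\|_\infty\lesssim1$ and $\frac sn\|\vq_k\|_2^2\lesssim1$. By Fact \ref{f:bern}, $|\ip{\vq_k}{\veps^k}|\lesssim1\le\theta\sqrt s$ w.h.p. We apply this to the $d+1$ Chebyshev polynomials. By linearity, a bound of the same form then holds for all $P$.

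The second term contributes
\[
F'(t)\sum_k\ip{\vx^k}{(\mI+\mH_k)\veps^k}.
\]
By \eqref{basic} and \eqref{Heps}, this differs from $F'(t)\|\vx^\star\|_1$ by $\lesssim\theta\sqrt s$.

By \eqref{block} and \eqref{Hmax}, the third term contributes at most
\[
4\gamma L^6\sum_k\frac{\tr\mD_k}{m}\,\|\mPhi\vx^k\|_\infty\|\mPhi\veps^k\|_\infty\le12\gamma L^{12}\sqrt s=12L^{-3}\sqrt s .
\]
Since $L^C\theta\le L^{-3}$, this proves \eqref{slope}.

\textbf{Step 3: Choice of the level.} The lemma is immediate for $P=0$, so let $\|P\|_\infty=1$, $P(0)=0$ and $P(1)=P(-1)$. The total variation of $P$ on $[-1,1]$ is at least $1$, and exactly half of it is upward. Hence $\max P'\ge1/4$ and $\max_IF'\ge1/(4L)$. Some $t\in\mathcal N$ lies within $4\gamma$ of a maximizer of $F'$, and for this $t$,
\[
F'(t)\ge\frac1{4L}-8\gamma L^6\ge\frac1{5L}.
\]
On $\Omega$ we have $P(y_i^0)=F(g_i)$. So \eqref{basic} and \eqref{slope} give
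\[
\sum_iu_i^tP(y_i^0)\ge\Big(\frac1{10L^2}-\frac{13}{L^3}\Big)\sqrt s\ge L^{-3}\sqrt s .
\]
A union bound over $t\in\mathcal N$ completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{l:z}}\label{a:z}

The bound on $\|\vzeta\|_1$ follows from \eqref{basic}.

\textbf{Step 1: Centering.} Define $\bar\zeta_i(u)=\E[\sgn(v_i^\star)\,\omega(f(u)+\sqrt m\,v_i^\star)]$. For a constant $a$, the derivative of $\omega(f(u)+a)$ is $f'(u)$ times a step function with successive values $0,1,-1,0$, because $f$ is monotone. Hence $\|\omega(f(\cdot)+a)\|_*\le6L$. It follows that $|\bar\zeta_i|\le p$ and $\|\bar\zeta_i\|_*\le6Lp$.

Write $W_i=W_i^{0,\emptyset}$ and $\sigma_i=\sigma_i(\emptyset)$, and put
\[
c_i=\E\bar\zeta_i(\sigma_iG),\qquad z_i^0=c_iW_i(g_i)\,\frac{\bm1\{v_i^\star=0\}}{\mathbb P\{v_i^\star=0\}},\qquad \vY=\vzeta-\vz^0 .
\]
The vector $\vz^0$ is supported on $\Omega$, and $\|\vz^0\|_\infty\lesssim\theta$. Moreover, $\E[Y_i\mid\vx^\star]=F_i(g_i)$, where $F_i=\bar\zeta_i-c_iW_i$ satisfies
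\[
\|F_i\|_*\lesssim\theta,\qquad \E F_i(\sigma_iG)=0 .
\]

\textbf{Step 2: Decomposition.} Let $\vY^k$ be the conditional expectation of $(F_i(g_i))_i$ given $(\delta_j,\xi_j)_j$ and the signs in $B_1\cup\dots\cup B_k$. We split $\vY$ into $K+3$ pieces $\vZ$ and assign a matrix $\mR_{\vZ}$ to each. Every piece will have sub-Gaussian norm $\lesssim\theta\sqrt{m/s}$, conditionally on variables that determine $S$ and $\mR_{\vZ}$.
\begin{itemize}
\item The piece $\vY^0$ is assigned $\mR^{1,1}$, and we condition on everything. By Lemma \ref{l:avg}(b), $\|\vY^0\|_2\lesssim\theta\sqrt{m/s}$.
\item For $k\in[K]$, the piece $\vY^k-\vY^{k-1}$ is assigned $\mR^{k,1}$, and we condition on everything except the signs in $B_k$. Then $Y_i^k$ is a fixed function of $(\mPhi\vx^k)_i$, with mean $Y_i^{k-1}$. This function is an average of translates of $F_i$, so its $\|\cdot\|_*$ is $\lesssim\theta$. Lemma \ref{l:avg}(a) gives the bound.
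\item For $b=1,2$, the restriction of $\vY-\vY^K$ to $J_b$ is assigned $\mR^{1,3-b}$, and we condition on $\vx^\star$ and $\vv^\star_{J_{3-b}}$. The entries are then independent, centered and bounded by $4$. The bound holds because $\theta\sqrt{m/s}\ge1$.
\end{itemize}

\textbf{Step 3: Correction.} For each piece, w.h.p.\ $\|\mPhi^T\vZ\|_\infty\lesssim\theta m/\sqrt s$. By \eqref{PhiS}, the vector $\mPhi_S^T\vZ$ has conditional sub-Gaussian norm $\lambda\lesssim\theta m/\sqrt s$. Define
\[
\vz=\vz^0+\sum_{\vZ}\mR_{\vZ}\mPhi_S^T\vZ .
\]
This vector is supported on $\Omega$, and $\vzeta-\vz=\sum_{\vZ}(\vZ-\mR_{\vZ}\mPhi_S^T\vZ)$. Hence $\mPhi_S^T(\vzeta-\vz)=\bm0$. The two remaining bounds follow from \eqref{corr}, applied to each of the $K+3\lesssim1$ pieces. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{PV} Y. Plan and R. Vershynin, ``The generalized Lasso with non-linear observations,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 3, 2016.
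\bibitem{TAH} C. Thrampoulidis, E. Abbasi, and B. Hassibi, ``The LASSO with non-linear measurements is equivalent to one with linear measurements,'' arXiv:1506.02181, 2015.
\bibitem{SCL} Z. Sun, W. Cui, and Y. Liu, ``Recovery of structured signals from corrupted non-linear measurements,'' arXiv preprint, Jan. 2019.
\bibitem{ABC} P. Abdalla, R. Balan, and J. Chen, ``Uniform recovery of structured signals from nonlinear observations: Improved error rates,'' arXiv:2604.20075, 2026.
\bibitem{Tak} R. Takbiri, ``Demixing sparse signals from nonlinear observations using generalized non-convex regularization,'' arXiv:2607.10618, 2026.
\bibitem{DSBR} R. Dai, H. Song, R. F. Barber, and G. Raskutti, ``Convergence guarantee for the sparse monotone single index model,'' arXiv:2105.07587, 2021.
\bibitem{FN} S. Foucart and T. Needham, ``Sparse recovery from saturated measurements,'' \emph{Inf. Inference}, vol. 6, no. 2, 2017.
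\bibitem{AFRT} P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor, ``On sharp stable recovery from clipped and folded measurements,'' arXiv:2506.20054, 2025.
\bibitem{SKPB} C. Studer, P. Kuppinger, G. Pope, and H. B\"olcskei, ``Recovery of sparsely corrupted signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 5, 2012.
\bibitem{PBS} G. Pope, A. Bracher, and C. Studer, ``Probabilistic recovery guarantees for sparsely corrupted signals,'' arXiv:1203.6001, 2012.
\bibitem{WW} A. J. Weinstein and M. B. Wakin, ``Recovering a clipped signal in Sparseland,'' arXiv:1110.5063, 2011.
\bibitem{Dog} K. Do\u{g}an\c{c}ay, ``Blind compensation of nonlinear distortion for bandlimited signals,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 52, no. 9, 2005.
\bibitem{Dua} L. T. Duarte, R. Suyama, R. Attux, J. M. T. Romano, and C. Jutten, ``A sparsity-based method for blind compensation of a memoryless nonlinear distortion: Application to ion-selective electrodes,'' \emph{IEEE Sensors J.}, vol. 15, no. 4, 2015.
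\bibitem{GCD} R. Gribonval, G. Chardon, and L. Daudet, ``Blind calibration for compressed sensing by convex optimization,'' arXiv:1111.7248, 2011.
\bibitem{Tro08a} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, no. 1, 2008.
\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol. 37, no. 5A, 2009.
\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 2, 2006.
\bibitem{Gro} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
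\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{CGS} L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{Tro12} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, no. 4, 2012.
\bibitem{Tro08b} J. A. Tropp, ``Norms of random submatrices and sparse approximation,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 346, 2008.
\end{thebibliography}
\end{document}
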